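# Fair Submodular Cover with Exact Fairness and Exact Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Submodular Cover (FSC) asks for a smallest set that reaches a value $\tau$ under a monotone submodular function $f$ and represents each group within prescribed proportions. Existing algorithms reach $(1-\varepsilon)\tau$ with size ratio $O(\ln\frac1\varepsilon)$, and they meet the proportions only up to an additive error. For integer-valued $f$ and large enough groups, we remove both violations. Our algorithm returns an exactly fair set of value at least $\tau$ with size ratio $O(\log 2\Delta)$, where $\Delta$ is the largest marginal gain. This ratio is independent of $\tau$ and of the numbers of elements and groups, and it is optimal up to a constant factor. For real-valued $f$ and fixed rational $\varepsilon$, we show that the best size ratio compatible with exact fairness and value $(1-\varepsilon)\tau$ is $\lceil\ln\frac1\varepsilon\rceil$, unless P = NP.

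## 1 Introduction

A data summary or a team of experts is often required to be small, sufficiently informative, and balanced across demographic groups. Informativeness is commonly modeled by a set function $f:2^U\to\mathbb R_{\ge0}$. Write $f(v\mid X)=f(X\cup\{v\})-f(X)$. The function is *monotone submodular* if these marginal gains are nonnegative and do not increase as $X$ grows.

**Fair submodular cover (FSC).** Let $U$ be partitioned into groups $U_1,\dots,U_N$ with proportions $p_c\le q_c$. A set $S$ is *fair* if
$$p_c|S|\le |S\cap U_c|\le q_c|S|\qquad\text{for all }c.$$
FSC, introduced by Chen, Xing, Zhou and Crawford [1], asks for a smallest fair set $OPT$ with $f(OPT)\ge\tau$.

The main result of [1] has size ratio $(1+\alpha)(\ln\frac1\varepsilon+1)$ and expected value $(1-O(\varepsilon))\tau$. Its analysis allows each group count to miss its bounds by up to $\ln\frac1\varepsilon+1$. To reach $\tau$ itself with an integer-valued $f$, one needs $\varepsilon<1/\tau$, so the ratio becomes $\Theta(\log\tau)$. Without fairness, the greedy algorithm has ratio $1+\ln\Delta$ for every $\tau$, where $\Delta=\max_v f(v\mid\emptyset)$ [2]. We recover this bound, up to a constant factor, under exact fairness.

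As in [1], the groups must be large enough. An instance has *room* $\beta\in\mathbb N$ if some fair set has exactly $\beta|OPT|$ elements. It suffices that $|U_c|\ge\beta q_c|OPT|$ for all $c$.

**Our contributions.** Each algorithm below runs in polynomial time and returns an exactly fair set of size at most $\beta|OPT|$ on instances with room $\beta$.

- (i) For integer-valued $f$, a randomized algorithm reaches $\tau$ with $\beta=O(\log2\Delta)$ (Corollary 2). This is our main result. It follows from a covering theorem for arbitrary matroids (Theorem 4).
- (ii) For real-valued $f$ and any fixed $\alpha>0$, a deterministic algorithm reaches $(1-\varepsilon)\tau$ with $\beta=\lceil(1+\alpha)\ln\frac1\varepsilon\rceil$. For fixed rational $\varepsilon$ this gives $\lceil\ln\frac1\varepsilon\rceil$ (Corollary 1).
- (iii) Unless P = NP, the ratio $\lceil\ln\frac1\varepsilon\rceil$ is optimal, including the ceiling (Theorem 3).

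### 1.1 Related Work

Chen, Chen and Crawford [3] gave a faster discrete algorithm for FSC. Both its size ratio and its additive fairness error are about $\log_2\frac1\varepsilon$. Feldman and Kuhnle [4] showed that $\lceil\ln\frac1\varepsilon\rceil$ independent sets of a matroid suffice for a $1-\varepsilon-o(1)$ fraction of the optimum. For set cover with $p_c=q_c$, Dehghankar et al. [5] obtained exact fairness and ratio $O(\log\tau)$. For exact coverage, all these bounds grow with $\tau$. Polymatroid intersection avoids that dependence, but loses a factor $\Delta$.

For explicit covering programs, the Lovász Local Lemma gives bounds logarithmic in the column sparsity [6]. A value oracle supplies no list of sparse constraints to which the lemma could be applied. We instead follow directions of negative curvature of a regularized maximum, as in recent discrepancy algorithms [7, 8, 9].

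The closest of these is Kathuria's higher-rank Kadison–Singer theorem [9]. We take from it the idea that a homogeneous potential with a logarithmic exponent can replace the local lemma. Our potential and its curvature analysis are specific to submodular functions. Averaging $f$ over scaled random samples goes back to Filmus and Ward [10], and splitting a matroid at a tight set is the iterative refinement of Linhares et al. [11].

### 1.2 Preliminaries

Let $n=|U|$ and $x(X)=\sum_{v\in X}x_v$. We assume that the instance is feasible and that $f(\emptyset)<\tau$. Running time counts oracle calls and real operations, including $\exp$ and $\ln$.

For an integer $\kappa\ge1$, put $l_c=\lceil p_c\kappa\rceil$ and $u_c=\lfloor q_c\kappa\rfloor$. Call $\kappa$ *admissible* if $l_c\le u_c$ for all $c$ and $\sum_c l_c\le\kappa$. In that case
$$\mathcal M_\kappa=\Big\{X:\ |X\cap U_c|\le u_c\ \ \forall c,\quad \sum_c\max\{|X\cap U_c|,l_c\}\le\kappa\Big\}$$
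is a matroid [12]. Fair submodular maximization (FSM) amounts to maximizing $f$ over such a matroid.

**Definition 1.** A *$(\gamma,\beta)$-bicriteria algorithm* receives $f$, $\tau$ and a matroid. If some independent set has value at least $\tau$, it returns a union of at most $\beta$ independent sets with value at least $\gamma\tau$.

We use the following known results.

- For fixed $\zeta>0$, nonnegative monotone submodular maximization over a matroid has a deterministic polynomial-time $(1-1/e-\zeta)$-approximation [13].
- In a matroid, $S$ is a union of $\beta$ independent sets if $|X|\le\beta\operatorname{rk}(X)$ for all $X\subseteq S$ [14].
- For fixed $\zeta>0$, approximating set cover on $M$ points within $(1-\zeta)\ln M$ is NP-hard [15]. With sets of size at most $\Delta$, ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard [16].

## 2 An Exact Conversion Algorithm for FSC

The conversion in [1] guesses $|OPT|$ approximately and rounds the group bounds outward. We keep its guess-and-pad structure, but try every size and round inward.

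**Algorithm 1** (`convert-exact`). For each admissible $\kappa=1,\dots,n$ such that a fair set $Y$ of size $\beta\kappa$ exists:

1. Run the bicriteria algorithm on $\mathcal M_\kappa$, up to its time bound. Unless it returns a set $S$ as in Definition 1, go to the next $\kappa$.
2. For each $c$, add elements of $U_c$ to $S$ until $|S\cap U_c|\ge p_c\beta\kappa$.
3. While $|S|<\beta\kappa$, add an element from a group with $|S\cap U_c|<|Y\cap U_c|$.
4. Return $S$.

**Theorem 1.** *Given a $(\gamma,\beta)$-bicriteria algorithm and an instance with room $\beta$, Algorithm 1 makes at most $n$ calls and returns a fair set $S$ with $f(S)\ge\gamma\tau$ and $|S|\le\beta|OPT|$.*

The proof is in Appendix A, which also treats a weaker size assumption like that of [1].

## 3 Bicriteria Algorithms for FSM

Both algorithms in this section work for every matroid. Proofs are in Appendix B.

### 3.1 A Discrete Algorithm for Real-Valued Functions

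Here we repeat a maximization algorithm on the residual function, as in [3, 4], using [13] in each round.

**Theorem 2.** *For fixed $\alpha>0$ and any $\varepsilon\in(0,1)$, there is a deterministic $(1-\varepsilon,\lceil(1+\alpha)\ln\frac1\varepsilon\rceil)$-bicriteria algorithm running in time polynomial in $n$ and $\ln\frac1\varepsilon$.*

For rational $\varepsilon\in(0,1)$, the number $\ln\frac1\varepsilon$ is not an integer, so a small enough $\alpha$ does not change the ceiling. Theorem 1 now gives the following.

**Corollary 1.** *Let $\beta=\lceil(1+\alpha)\ln\frac1\varepsilon\rceil$, or let $\beta=\lceil\ln\frac1\varepsilon\rceil$ if $\varepsilon$ is a fixed rational. On instances with room $\beta$, a deterministic polynomial-time algorithm finds a fair $S$ with $f(S)\ge(1-\varepsilon)\tau$ and $|S|\le\beta|OPT|$.*

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $\beta=\lceil\ln\frac1\varepsilon\rceil$. Unless P = NP, no polynomial-time algorithm finds a fair $S$ with $f(S)\ge(1-\varepsilon)\tau$ and $|S|<\beta|OPT|$ on all instances with room $\beta$.*

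### 3.2 A Continuous Algorithm for Exact Coverage

Let $f$ be integer-valued with marginal gains at most $\Delta\ge1$. Put $\beta_\Delta=8000\lceil\log_2 4\Delta\rceil$.

**Theorem 4.** *There is a randomized polynomial-time $(1,\beta_\Delta)$-bicriteria algorithm that succeeds with probability at least $1-2^{-n}$.*

**Corollary 2.** *Let $\beta\ge\beta_\Delta$ be an integer. On integer-valued instances with room $\beta$, a randomized polynomial-time algorithm finds, with probability at least $1-2^{-n}$, a fair $S$ with $f(S)\ge\tau$ and $|S|\le\beta|OPT|$.*

The corollary follows from Theorems 1 and 4. The order $\log\Delta$ is optimal by [16], even for one group, since adding empty sets provides the room.

**Normalization.** Round $\tau$ up to an integer, replace $f$ by $\min\{f,\tau\}$, and subtract $f(\emptyset)$ from both. Delete the loops of the matroid $\mathcal M$. Now $\tau\le n\Delta$. If $\Delta>n$, Theorem 2 with $\alpha=1$ and $\varepsilon=1/(2n\Delta)$ already proves Theorem 4. So assume $\Delta\le n$, and set
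$$r=\lceil\log_2 2\Delta\rceil,\qquad T=2(r+1),\qquad \eta=(8nT^2)^{-2},\qquad \delta=\frac1{8n(\Delta+2)}.$$

**The potential.** The algorithm keeps a set $S$ of *selected* elements, a disjoint set $A$ of *active* elements, and masses $t\in\mathbb R_{>0}^A$. For $\lambda\in\mathbb R_{\ge0}^A$, let $Z(\lambda)$ contain each $v\in A$ independently with probability $1-e^{-\lambda_v}$. Define
$$R(\lambda)=\tau-\mathbb E f(S\cup Z(\lambda)),\qquad \Gamma(\lambda)=r\int_0^1 s^{r-1}R(s\lambda)\,ds,$$
$$\Psi(t,\lambda)=\Gamma(\lambda)-\sum_{v\in A}\big(r\eta\lambda_v+t_v^{r+1}\lambda_v^{-r}\big),\qquad \Phi(t)=\max_{\lambda>0}\Psi(t,\lambda).$$
Informally, an adversary chooses the sampling rates and pays heavily for any rate well below $t_v$. When $A=\emptyset$ we have $\Phi=\tau-f(S)$. It therefore suffices to empty $A$ while keeping $\Phi<1$.

The next three lemmas give a starting point, the cost of removing an element, and a direction of descent.

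**Lemma 1.** *For $S=\emptyset$ and $A=U$, one can find in randomized polynomial time a vector $t\ge\frac1n\mathbf 1$ with $\Phi(t)\le\frac12$ and $t(X)\le T\operatorname{rk}(X)$ for all $X\subseteq U$.*

**Lemma 2.** *Moving $v$ from $A$ to $S$ raises $\Phi$ by at most $(r+1)\sqrt\eta\,t_v$. Discarding $v$ from $A$ raises $\Phi$ by at most $(\Delta+2)t_v$.*

**Lemma 3.** *Let $\chi\in[0,1]^A$ and $m\in\mathbb N$ satisfy $\sum_v(\chi_v/2-16t_v)>Tm$. Every subspace of $\mathbb R^A$ of codimension at most $m$ contains a vector $g\ne0$ with the following property. If a smooth curve passes through $t$ with $\dot t_v=t_vg_v$ and $\ddot t_v=\chi_vt_vg_v^2$, then at that point*
$$\ddot\Phi\le-\eta\sum_v\chi_vt_vg_v^2 .$$

**The algorithm.** We maintain a partition of $U$ into *parts*. Each part $B$ carries a loopless matroid $\mathcal M_B$ and is either *open* or *closed*. A closed part also stores an integer $\nu_B$. An active $v\in B$ has the coordinate $x_v=\varphi_B(t_v)$, where
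$$\varphi_B(t)=\frac{1-e^{-40t}}{40}\ \ \text{($B$ open)},\qquad \varphi_B(t)=t+1200\Big(\frac T{\nu_B}\Big)^{3/2}\sqrt t\ \ \text{($B$ closed)}.$$
Selected elements keep their last coordinate, and discarded elements have coordinate $0$. For a slowly growing number $T'$, every open part satisfies
$$x(X)\le T'\operatorname{rk}_B(X)\qquad\text{for all }X\subseteq B.\tag{1}$$

**Algorithm 2** (`curvature-cover`). Start from Lemma 1, with $T'=T$ and a single open part carrying $\mathcal M$. While $A\neq\emptyset$, apply the first applicable rule. Then return $S$.

- (a) Discard an active $v$ with $t_v<\delta$.
- (b) Select an active $v$ that lies in an open part and has $t_v>1/40$.
- (c) Close an open part with $0<t(B\cap A)\le T$, and set $\nu_B=|B\cap A|$.
- (d) If a closed part has $0<|B\cap A|\le3600T$, select all of $B\cap A$.
- (e) If a closed part has $0<|B\cap A|\le\nu_B/2$, reset $\nu_B=|B\cap A|$.
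- (f) Find $\xi$ supported on $A$, with $\|\xi\|_1\le1/n$ and $\xi(B)=0$ for every part, such that moving to $x+\xi$ lowers $\Phi$ by $1/\mathrm{poly}(n)$. Move there if (1) is preserved. Otherwise stay at $x$, and take a flat $F$ of an open $\mathcal M_B$ on which $x+\xi$ violates (1). Split $B$ into open parts carrying $\mathcal M_B|F$ and $\mathcal M_B/F$, and add $1/n$ to $T'$.

Rules (c) and (e) keep $t$ and recompute $x$. A move in rule (f) changes $x$ and recomputes $t$.

## A Appendix for Section 2

**Proof of Theorem 1.** A fair set of a given size can be found by counting, since each group count ranges over an interval.

Suppose Step 1 yields a union $S$ of $\beta$ independent sets of $\mathcal M_\kappa$, and let $k=\beta\kappa$. Summing their defining inequalities gives
$$|S\cap U_c|\le\beta u_c\le q_ck,\qquad \sum_c\max\{|S\cap U_c|,\beta l_c\}\le k.$$
Step 2 is possible because $|U_c|\ge|Y\cap U_c|\ge p_ck$. Since $\lceil p_ck\rceil\le\beta l_c\le\beta u_c$, it preserves both inequalities. In Step 3, a suitable group exists as long as $|S|<|Y|$, and its count stays at most $|Y\cap U_c|\le q_ck$.

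The output is therefore fair and has size $\beta\kappa$. By monotonicity its value is at least $\gamma\tau$. Finally, $\kappa=|OPT|$ is admissible, $OPT\in\mathcal M_\kappa$, and $Y$ exists by assumption. So the algorithm stops at some $\kappa\le|OPT|$. ∎

**Remark.** Suppose only that $|U_c|\ge p_ck$ for all $c$ and $\sum_c\min\{q_ck,|U_c|\}\ge k$, where $k=\beta|OPT|$. The second condition is the form assumed in [1]. Then some $Y$ of size $k$ has $|Y\cap U_c|\le\lceil q_ck\rceil$ for all $c$. If Algorithm 1 tests these two conditions at $k=\beta\kappa$ and uses such a $Y$, the same proof gives $p_c|S|\le|S\cap U_c|\le\lceil q_c|S|\rceil$, an error below one element.

## B Appendix for Section 3

### B.1 Appendix for Section 3.1

**Proof of Theorem 2.** Choose $\zeta>0$ with $1/e+\zeta=e^{-1/(1+\alpha)}$, and start with $S=\emptyset$. In each round, apply [13] to $X\mapsto f(S\cup X)-f(S)$ and add the result to $S$. The optimum of this function is at least $\tau-f(S)$. So each round shrinks a positive gap $\tau-f(S)$ to at most $e^{-1/(1+\alpha)}$ times its value. After $\lceil(1+\alpha)\ln\frac1\varepsilon\rceil$ rounds the gap is at most $\varepsilon\tau$. ∎

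**Proof of Theorem 3.** Take a set cover instance with $M$ points and optimum $k$; we try all values of $k$. Let $V\ne\emptyset$ be the points not yet covered. Copying the set system as in [5], form $k$ groups, each containing $\beta$ copies of every set. Let $p_c=q_c=1/k$, let $f$ count the covered points of $V$, and let $\tau=|V|$.

Fair sets have size divisible by $k$. Hence $|OPT|=k$, and the instance has room $\beta$. The supposed algorithm uses at most $(\beta-1)k$ sets and leaves at most $\varepsilon|V|$ points uncovered. Repeating it at most $\ln M/\ln\frac1\varepsilon+1$ times covers everything, with ratio at most
$$\frac{\beta-1}{\ln(1/\varepsilon)}\ln M+\beta .$$
The coefficient of $\ln M$ is a constant below $1$, so P = NP by [15]. ∎

Some assumption on group sizes is unavoidable. Add a group with one useless element to this construction, and set all proportions to $1/(k+1)$. Deciding feasibility is then the same as deciding whether $k$ sets cover $V$.

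### B.2 Appendix for Section 3.2

#### B.2.1 Properties of the potential

Put $h_v(\lambda)=\mathbb E f(v\mid S\cup Z(\lambda))\in[0,\Delta]$. The function $R$ is affine in each $e^{-\lambda_v}$, and $h_v$ is nonincreasing. Therefore
$$\partial_vR=-h_v,\qquad \partial_v^2R=h_v,\qquad \partial_u\partial_vR\ge0.$$
The set $Z(2\lambda)$ is distributed as the union of two independent copies of $Z(\lambda)$. The marginal gain of $v$ with respect to the union is at most the smaller of its two marginal gains. These are nonnegative integers, so their minimum is at most their product. Hence
$$h_v(2\lambda)\le h_v(\lambda)^2.\tag{2}$$

For $\lambda>0$, define
$$\rho_v=\Big(\eta+\int_0^1s^rh_v(s\lambda)\,ds\Big)^{1/(r+1)},\qquad w_v=\rho_v^r,\qquad W_v=\lambda_v\rho_v^{r+1},$$
$$K_{uv}=\lambda_u\lambda_v\int_0^1s^{r+1}\,(\partial_u\partial_vR)(s\lambda)\,ds,\qquad P=\frac{W^{-1/2}KW^{-1/2}}{r+1},$$
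where $W=\operatorname{diag}(W_v)$. Note that $\eta\le w_v\le\Delta$.

**Lemma 4.** *The eigenvalues of $P$ lie in $(-1,1)$, and $\Gamma$ is concave in the variables $\lambda_v^{-r}$. The maximizer $\lambda$ of $\Psi(t,\cdot)$ is unique and smooth in $t$. At the maximizer,*
$$t_v=\lambda_v\rho_v,\qquad t_v^{r+1}\lambda_v^{-r}=W_v=t_vw_v,\qquad \nabla\Phi(t)=-(r+1)w.$$

*Proof.* The matrix $K$ is symmetric and entrywise nonnegative. Integration by parts gives
$$\sum_uK_{uv}=-\lambda_v\int_0^1s^{r+1}\frac{d}{ds}h_v(s\lambda)\,ds\le(r+1)(W_v-\eta\lambda_v).\tag{3}$$
Thus $P$ is a symmetric matrix that is similar to a nonnegative matrix with row sums below $1$. This proves the first claim.

Along a line in the variables $\lambda_v^{-r}$, put $z_v=\dot\lambda_v/\lambda_v$. Then $\ddot\lambda_v=(r+1)\lambda_vz_v^2$. Since $\lambda_v\partial_v\Gamma=-r(W_v-\eta\lambda_v)$, inequality (3) yields
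$$\ddot\Gamma=r\,z^\top Kz-r(r+1)\sum_v(W_v-\eta\lambda_v)z_v^2\le0.$$
In these variables, $-r\eta\sum_v\lambda_v$ has a negative definite Hessian, and the remaining term of $\Psi$ is linear. Also, $\Psi\to-\infty$ when some $\lambda_v$ tends to $0$ or $\infty$. So the maximizer exists and is unique, and it is smooth by the implicit function theorem.

Stationarity reads $(t_v/\lambda_v)^{r+1}=\rho_v^{r+1}$. This and the envelope theorem give the stated identities. ∎

From now on, all quantities are evaluated at the maximizer. The following bound is the central use of integrality.

**Lemma 5.** $P_{vv}\le16t_v/(r+1)$.

*Proof.* Write $h(s)=h_v(s\lambda)$ and $\rho=\rho_v$. Since $h$ is nonincreasing and $\int_0^1s^rh\le\rho^{r+1}$, we have $h(s)\le(r+1)(\rho/s)^{r+1}$ on $(0,1]$. By (2),
$$h(s)\le h(s/2)^2\le(r+1)^2(2\rho/s)^{2r+2}.$$
Splitting the integral at $8\rho$ gives
$$\int_0^1s^{r+1}h(s)\,ds\le8\rho\cdot\rho^{r+1}+(r+1)^2(2\rho)^{2r+2}\,\frac{(8\rho)^{-r}}r=\Big(8+\frac{4(r+1)^2}{r2^r}\Big)\rho^{r+2}\le16\rho^{r+2}.$$
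Hence $(r+1)P_{vv}=K_{vv}/W_v\le16\lambda_v\rho=16t_v$. ∎

**Lemma 6.** *On $[\delta/2,2T]^A$, the derivatives of $\Phi$ up to order three are bounded by $\mathrm{poly}(n)$. The value, gradient and Hessian of $\Phi$ can be computed to any inverse-polynomial accuracy in polynomial time, with exponentially small failure probability.*

*Proof.* Substitute $\lambda_v=t_v\omega_v^{-1/r}$, so that
$$\Psi=\Gamma(\lambda)-\sum_vt_v\big(r\eta\,\omega_v^{-1/r}+\omega_v\big).$$
By Lemma 4, the maximum is attained at $\omega=w\in[\eta,\Delta]^A$, and $\Gamma$ is concave in $\omega$. The term containing $\eta$ makes $\Psi$ strongly concave on this box, with modulus at least $\eta\delta/(2\Delta^3)$.

The partial derivatives of $R$ of orders one to three are at most $4\Delta$ in absolute value. So those of $\Psi$ in $(t,\omega)$ are polynomially bounded on the box. Differentiating $\nabla_\omega\Psi(t,w(t))=0$ twice now bounds the first two derivatives of $w=-\nabla\Phi/(r+1)$ by a polynomial.

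Both $\Gamma$ and $\nabla\Gamma$ are expectations of polynomially bounded random variables that can be sampled with $n+1$ queries. Hoeffding's inequality gives estimates of inverse-polynomial accuracy. Projected gradient ascent on the box then approximates $\Phi$ and $w$, and finite differences approximate the Hessian. ∎

We condition on all these estimates being accurate. With enough samples, a union bound gives this event probability at least $1-2^{-n}$.

#### B.2.2 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $O$ be an independent set with $f(O)=\tau$. Submodularity gives $R\le\sum_{o\in O}h_o$. Splitting at $s=\rho_o/2$ and using $\Delta\le2^r$, we get
$$r\int_0^1s^{r-1}h_o(s\lambda)\,ds\le\Delta(\rho_o/2)^r+\frac{2r}{\rho_o}\rho_o^{r+1}\le(T-1)w_o.$$
Put $t^*=\frac1n\mathbf 1+(T-1)\mathbf 1_O$. By Lemma 4, for every $t$,
$$\Phi(t)\le\Gamma(\lambda)-\langle w,t\rangle\le\langle w,t^*-t\rangle.\tag{4}$$

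Let $Q=\frac1n\mathbf 1+(T-1)\mathcal P(\mathcal M)$, where $\mathcal P(\mathcal M)$ is the matroid polytope. Then $t^*\in Q$. Since $\mathcal M$ is loopless, every $t\in Q$ satisfies $t(X)\le T\operatorname{rk}(X)$.

Start anywhere in $Q$. By Lemma 6, we can certify either $\Phi(t)\le\frac12$ or $\Phi(t)\ge\frac13$. In the first case we stop. In the second, (4) shows that an accurate estimate $\tilde w\in[0,\Delta]^U$ of $w$ satisfies $\langle\tilde w,t^*-t\rangle\ge\frac14$. Replace $t$ by the Euclidean projection of $t+\tilde w/(4n\Delta^2)$ onto $Q$, which takes polynomial time.

Each such step lowers $\|t-t^*\|^2$ by at least $1/(16n\Delta^2)$. Initially this quantity is at most $nT^2$, so there are polynomially many steps. ∎

**Proof of Lemma 2.** Extend the maximizer of the new potential by a coordinate $\lambda_v$, and substitute it into the old $\Psi$.

If $v$ is selected, take $\lambda_v=t_v\eta^{-1/(r+1)}$. By monotonicity, the old $\Gamma$ is at least the new one. The extra penalty is $(r+1)\eta^{r/(r+1)}t_v\le(r+1)\sqrt\eta\,t_v$.

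If $v$ is discarded, take $\lambda_v=t_v$. The old $\Gamma$ is at least the new one minus $\Delta t_v$. The extra penalty is $(r\eta+1)t_v\le2t_v$. ∎

**Proof of Lemma 3.** Use the coordinates $\sigma_v=\ln t_v$ and $\theta_v=\ln\lambda_v$. At the maximizer, Lemma 4 gives $\partial\Psi/\partial\sigma_v=-(r+1)W_v$ and
$$\Psi_{\sigma\sigma}=-(r+1)^2W,\qquad \Psi_{\sigma\theta}=r(r+1)W,$$
$$\Psi_{\theta\theta}=rK-rW-r^2W=-r(r+1)W^{1/2}(I-P)W^{1/2}.$$
The Hessian of $\Phi$ in $\sigma$ is $\Psi_{\sigma\sigma}-\Psi_{\sigma\theta}\Psi_{\theta\theta}^{-1}\Psi_{\theta\sigma}$. The curve has $\dot\sigma_v=g_v$ and $\ddot\sigma_v=(\chi_v-1)g_v^2$. With $y=W^{1/2}g$, we obtain
$$\frac{\ddot\Phi}{r+1}=r\,y^\top(I-P)^{-1}y-\sum_v(r+\chi_v)y_v^2.\tag{5}$$

Let $D$ be the diagonal matrix with $D_{vv}=\frac{\chi_v/2}{r+\chi_v/2}$. By Lemma 5,
$$\operatorname{tr}(D-P)\ge\frac1{r+1}\sum_v(\chi_v/2-16t_v)>2m.$$
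All eigenvalues of $D-P$ are below $2$, so more than $m$ of them are positive.

Put $G=I-P$ and $H=I-D$. Both are positive definite, and $G-H=D-P$. Thus $H^{-1/2}GH^{-1/2}$ has more than $m$ eigenvalues above $1$, and its inverse has more than $m$ eigenvalues below $1$. It follows that $G^{-1}-H^{-1}$ is negative definite on a subspace of dimension greater than $m$.

By dimension counting, that subspace contains $y=W^{1/2}g$ for some nonzero $g$ in the given subspace. Since $rH^{-1}=\operatorname{diag}(r+\chi_v/2)$, equation (5) gives
$$\ddot\Phi\le-\frac{r+1}2\sum_v\chi_vW_vg_v^2\le-\eta\sum_v\chi_vt_vg_v^2.\qquad∎$$

#### B.2.3 Proof of Theorem 4

**Step 1: splits preserve (1).** Initially (1) holds because $x\le t$. A violation by $x+\xi$ can be found by submodular minimization. Since $x+\xi\ge0$, the closure $F$ of a violated set is also violated. This flat is nonempty, and $F\ne B$ because $\xi(B)=0$. Moreover, $x(F)>T'\operatorname{rk}_B(F)-1/n$.

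The restriction $\mathcal M_B|F$ inherits (1). The contraction $\mathcal M_B/F$ is loopless because $F$ is a flat. Writing $\operatorname{rk}'$ for its rank, every nonempty $X\subseteq B\setminus F$ satisfies
$$x(X)=x(X\cup F)-x(F)\le T'\operatorname{rk}'(X)+\tfrac1n\le\big(T'+\tfrac1n\big)\operatorname{rk}'(X).$$
There are fewer than $n$ splits, so $T'\le T+1$ throughout. By induction on the splits, a union of one independent set from each $\mathcal M_B$ is independent in $\mathcal M$.

**Step 2: closed parts have active mass at most $2T$.** Call a period with constant $\nu=\nu_B$ an *epoch*, and write $b=1200(T/\nu)^{3/2}$. The mass can grow only through rule (f), hence only in epochs with $\nu>3600T$.

Within an epoch, $x(B\cap A)$ does not increase and is an upper bound on $t(B\cap A)$. If the epoch starts with mass at most $2T$, then by Cauchy–Schwarz the two initially differ by at most
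$$b\sqrt{2T\nu}=1200\sqrt2\,T^2/\nu.$$
The value of $\nu$ at least halves between epochs. By induction, the total growth is at most $1200\sqrt2\,T^2\cdot2/(3600T)<T$. The mass at closing is at most $T$, which proves the claim.

**Step 3: Lemma 3 applies whenever rule (f) is reached.** For an active $v\in B$, put $\chi_v=-t_v\varphi_B''(t_v)/\varphi_B'(t_v)$. We claim that every part meeting $A$ satisfies
$$\sum_{v\in B\cap A}(\chi_v/2-16t_v)>T.\tag{6}$$

If $B$ is open, then $\chi_v=40t_v\le1$ because rule (b) does not apply. The sum equals $4t(B\cap A)$, which exceeds $T$ because rule (c) does not apply.

If $B$ is closed, then $\chi_v=b/(4\sqrt{t_v}+2b)\le\frac12$, a convex decreasing function of $t_v$. Let $a=|B\cap A|$. Rules (d) and (e) do not apply, so $a>\nu/2$ and $b\le\frac13\sqrt{T/\nu}$. Jensen's inequality and Step 2 give
$$\sum_{v\in B\cap A}\chi_v\ge\frac{ab}{4\sqrt{2T/a}+2b}\ge\frac{(\nu/2)\cdot1200(T/\nu)^{3/2}}{9\sqrt{T/\nu}}>66T.$$
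So the left side of (6) exceeds $33T-32T=T$.

Summing (6) verifies the hypothesis of Lemma 3, with $m$ equal to the number of parts meeting $A$.

**Step 4: rule (f) takes polynomial time.** Moving $x$ along a line with direction $\xi$ gives
$$\dot t_v=t_vg_v,\qquad \ddot t_v=\chi_vt_vg_v^2,\qquad\text{where } g_v=\frac{\xi_v}{t_v\varphi_B'(t_v)}.$$
The conditions $\xi(B)=0$ are $m$ linear conditions on $g$. Since $\delta\le t_v\le2T$ and $\nu_B\le n$, the numbers $\chi_vt_v$ and $1/(t_v\varphi'_B(t_v))$ are at least $1/\mathrm{poly}(n)$. By Lemma 3, the Hessian of $\Phi$ in $x$, restricted to these conditions, has an eigenvalue at most $-\mu$ for a fixed $\mu=1/\mathrm{poly}(n)$.

Take a neighborhood of $x$ of inverse-polynomial radius in which all $t_v\ge\delta/2$, and $t_v\le1$ in open parts. In closed parts, Step 2 gives $t_v\le2T$ along the permitted directions. In this neighborhood the maps $\varphi_B^{-1}$ have polynomially bounded derivatives up to order three. Hence Lemma 6 also holds in the coordinates $x$.

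We can therefore compute a permitted unit direction $e$ with second derivative at most $-\mu/2$. Choose a sufficiently small inverse-polynomial step length $\ell\le n^{-2}$. By Taylor's theorem, the average of $\Phi$ at $x+\ell e$ and $x-\ell e$ is at least $\mu\ell^2/8$ below its current value. Estimating both values identifies $\xi=\pm\ell e$ that lowers $\Phi$ by at least $\mu\ell^2/16$.

**Step 5: termination and coverage.** All masses stay at most $2T$. By Lemma 2 and the choice of $\eta$ and $\delta$, each removal from $A$ raises $\Phi$ by at most $1/(8n)$. No other operation raises it, so $\Phi\le\frac58$ throughout.

Taking $\lambda=t$ shows that $\Phi\ge-2t(A)\ge-4nT$. So there are only polynomially many moves. The splits and rules (a)–(e) occur $O(n)$ times in total. At termination, $\tau-f(S)=\Phi<1$, and integrality gives $f(S)=\tau$.

**Step 6: the number of independent sets.** Fix a final part $B$. Every element selected by rule (b) has $x_v\ge(1-e^{-1})/40\ge1/80$. Apply (1) at the last time $B$ was open. It shows that any set $X\subseteq B$ of such elements has $|X|\le80(T+1)\operatorname{rk}_B(X)$.

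Rule (d) adds at most $3600T$ further elements of $B$, and $\mathcal M_B$ is loopless. Therefore every $X\subseteq S$ satisfies
$$|X|\le(3680T+80)\sum_B\operatorname{rk}_B(X\cap B)\le\beta_\Delta\operatorname{rk}(X),$$
where the last inequality uses Step 1 and $\beta_\Delta=4000T$. By [14], $S$ is a union of $\beta_\Delta$ independent sets. ∎

## C Limitations

The constant in $\beta_\Delta$ is large and has not been optimized. We do not know whether $(1+o(1))\ln\Delta$ is attainable. Our improvements concern the approximation guarantees: we claim no improvement in query complexity over [1, 3], and we report no experiments.
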